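# Computing the Maximal Consistency Measure Under Differential Privacy: A Log-Scale Dichotomy for Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal consistency measure counts the repairs of a database. Mohapatra, Gilad, He, and Kimelfeld excluded it from their study of inconsistency measures under Differential Privacy (DP), because it has exponential sensitivity and is hard to compute. Its logarithm, however, has sensitivity 1. We determine, for every fixed set of functional dependencies (FDs) over infinite domains, whether this logarithm can be estimated privately within a constant ratio in polynomial time. For a class of FD sets that we call *layered*, which contains every schema in Boyce–Codd normal form, we give such an $\varepsilon$-DP mechanism with additive error $O(1+1/\varepsilon)$. For every other FD set, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant ratio is achievable, even without privacy and with additive error $o(n)$ on $n$ tuples. The mechanism solves an entropy program of bounded sensitivity. The lower bound shows that the textbook street–city–zip schema is hard and embeds into every FD set that is not layered.

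## 1 Introduction

An analyst who accesses a database through Differential Privacy (DP) [5] cannot inspect its tuples, and so needs another way to judge its quality. Mohapatra et al. [1] proposed releasing *inconsistency measures* [2], which summarize constraint violations in one number. They gave mechanisms for three of five standard measures. For example, they estimate the minimum number of deletions that restore consistency with ratio 2 and additive error $O(1/\varepsilon)$.

One measure that they left to future work is the *maximal consistency measure* $\mathcal I_{\mathsf{MC}}$, the number of repairs. They identified two obstacles. The measure is computationally hard, and even where it is easy, one tuple can change it by an exponential amount. *We ask for which constraints these obstacles can be overcome.*

The second obstacle is a matter of scale. A new tuple at most doubles the number of repairs, so $H=\log_2\mathcal I_{\mathsf{MC}}$ has sensitivity 1. This quantity is the number of bits needed to name a repair, and like the deletion measure it lies between $0$ and the number $n$ of tuples. We therefore seek the kind of guarantee that [1] gives for deletions: a constant ratio plus a small additive error. Such a guarantee determines $\mathcal I_{\mathsf{MC}}$ up to a constant power and a bounded factor.

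One could count the repairs exactly and add noise to the logarithm. For functional dependencies (FDs), exact counting is #P-complete unless the left-hand sides form a chain, up to equivalence [3]. This excludes even a table with two keys. We instead replace $H$ by the value of a concave program, and we prove that whenever this approach does not apply, no efficient algorithm achieves a constant ratio. Table 1 summarizes the outcome.

| Fixed FD set | Example | Exact counting [3] | Polynomial-time DP ratio for $H$ |
|---|---|---|---|
| Chain | $A\to B$ | polynomial | $1$ |
| Layered, not a chain | $A\to B,\ B\to A,\ AC\to D$ | #P-complete | constant |
| Not layered | $AB\to C,\ C\to B$ | #P-complete | no constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |

*Table 1: Estimating the logarithm of the number of repairs.*

We make three contributions. First, we define the layered FD sets and give a polynomial-time DP mechanism with a constant ratio for each of them. Second, we rule out a constant ratio for every other FD set, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Third, we examine how far the guarantee can be improved. With $d$ layers of at most $k$ keys each, our ratio is $O(dk^{d+2})$. Under the same assumption and for large $k$, some such FD sets require ratio $\Omega(k/\log k)^{d-1}$. Moreover, for layered sets and a fixed privacy budget, a private mechanism can come arbitrarily close to the ratio of any deterministic polynomial-time algorithm.

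## 2 Preliminaries

Logarithms are in base 2 unless written $\ln$.

### 2.1 Database and Constraints

A database $D$ consists of $n$ tuples over one relation schema, and every attribute has an infinite domain. The schema and the FD set $\Sigma$ are fixed, so constants may depend on them. We write $X^+$ for the closure of an attribute set $X$ under $\Sigma$, and call $X$ *closed* if $X^+=X$.

The *agree set* of two tuples consists of the attributes on which they are equal. Two tuples violate $\Sigma$ exactly when their agree set is not closed. These pairs are the edges of the *conflict graph*.

We use the canonical form of Guigues and Duquenne [6]. Recursively, a set $P$ is *pseudo-closed* if it is not closed and $Q^+\subseteq P$ for every pseudo-closed $Q\subsetneq P$. There are at most $|\Sigma|$ such sets, and they can be computed from $\Sigma$ in polynomial time [6, 7]. We assume that there is at least one, since otherwise no conflicts occur. The following standard facts are proved in Appendix A.1.

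**Lemma 1.**

1. A set $X$ is closed if and only if $P^+\subseteq X$ for every pseudo-closed $P\subseteq X$.
2. Let $P$ be pseudo-closed. If $Y$ is closed and $P\not\subseteq Y$, or if $Y$ is pseudo-closed and incomparable with $P$, then $P\cap Y$ is closed.
3. If the left-hand sides of $\Sigma$ form a chain under inclusion, then so do the pseudo-closed sets.

### 2.2 Inconsistency Measures

A *repair* is a maximal consistent subset of $D$, that is, a maximal independent set of the conflict graph. As in [1], $\mathcal I_{\mathsf{MC}}(D)$ is the number of repairs. We define
$$H(D)=\log \mathcal I_{\mathsf{MC}}(D).$$
For a graph $G$, let $\operatorname{mis}(G)$ be its number of maximal independent sets.

### 2.3 Differential Privacy

Two databases are neighbors if one is obtained from the other by adding a tuple. A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(D)\in S]\le \mathrm e^{\varepsilon}\Pr[\mathcal M(D')\in S]$ for all neighbors $D,D'$ and all events $S$. The *sensitivity* of a function is its largest change between neighbors.

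Adding Laplace noise $\mathrm{Lap}(\Delta/\varepsilon)$ to a function of sensitivity at most $\Delta$ is $\varepsilon$-DP [5]. This noise exceeds $\Delta\ln(1/\beta)/\varepsilon$ in absolute value with probability $\beta$. Privacy budgets add under sequential composition. As usual, we assume that Laplace noise can be sampled exactly.

## 3 The Maximal Consistency Measure under DP

**Problem Setup.** A randomized algorithm $\mathcal M$ is *$(\rho,s,\beta)$-accurate* if, for every $D$, with probability at least $1-\beta$,
$$H(D)-s\le \mathcal M(D)\le \rho H(D)+s .$$
We omit $\beta$ when it equals $1/3$.

**Sensitivity Analysis.** The following consequence of a classical recursion (see [8]) holds for all constraints considered in [1], namely denial constraints on pairs of tuples.

**Proposition 1.** Every graph $G$ and vertex $v$ satisfy $\operatorname{mis}(G-v)\le\operatorname{mis}(G)\le2\operatorname{mis}(G-v)$. Hence $H$ is monotone and has sensitivity at most 1.

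*Proof.* Every maximal independent set $I$ of $G-v$ extends to one of $G$, namely $I$ or $I\cup\{v\}$, and this map is injective. Conversely, a maximal independent set of $G$ that avoids $v$ is maximal in $G-v$. Those that contain $v$ correspond to the maximal independent sets of the graph obtained by deleting $v$ and its neighbors. By the first inequality, there are at most $\operatorname{mis}(G-v)$ of these. Finally, a tuple that violates a constraint by itself lies in no repair and can be ignored. ∎

If running time is ignored, the Laplace mechanism is therefore $(1,\ln(1/\beta)/\varepsilon,\beta)$-accurate. Allowing a larger ratio does not remove the additive term, as we show in Appendix A.1.

**Proposition 2.** Suppose that $\Sigma$ has a nonempty pseudo-closed set and $\beta<1/2$. If an $\varepsilon$-DP mechanism is $(\rho,s,\beta)$-accurate with $s$ independent of $D$, then $s\ge\frac12\lfloor \varepsilon^{-1}\ln\frac1{2\beta}\rfloor$.

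**The Dichotomy.** What remains is the computational obstacle, which is governed by the following condition.

**Definition 1.** An FD set is *layered* if every two incomparable pseudo-closed sets have the same closure.

**Example 1.** FD sets whose left-hand sides form a chain are layered by Lemma 1(3). In Boyce–Codd normal form, every non-closed set determines all attributes, so these schemas are layered too. The set $\{A\to B,\,B\to A,\,AC\to D\}$ is of neither kind. It is layered because its pseudo-closed sets are $A$, $B$, and $ABC$. In contrast, consider
$$\Sigma_0=\{AB\to C,\ C\to B\},$$
where $A,B,C$ stand for street, city, and zip code. Its pseudo-closed sets $AB$ and $C$ are incomparable and have different closures.

**Theorem 1.** Let $\Sigma$ be a fixed set of FDs.

1. If $\Sigma$ is layered, there is a constant $\rho$ such that, for every $\varepsilon>0$, some polynomial-time $\varepsilon$-DP mechanism is $(\rho,\,O(1+\ln(1/\beta)/\varepsilon),\,\beta)$-accurate for all $\beta\in(0,1)$.
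2. If $\Sigma$ is not layered and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then no randomized polynomial-time algorithm, private or not, is $(\rho,o(n))$-accurate for any constant $\rho$.

Sections 4 and 5 prove the two parts.

## 4 A DP Entropy Program for Layered FDs

An approximation of a low-sensitivity function need not have low sensitivity itself. We construct a surrogate for $H$ that has both properties.

### 4.1 The Entropy Program

Let $\Sigma$ be layered. The closures of its pseudo-closed sets form a chain $K_1\subsetneq\dots\subsetneq K_d$, and we put $K_0=\emptyset$. We call the pseudo-closed sets with closure $K_i$ the *keys of layer $i$*. Let $k$ be the largest number of keys in a layer.

A *block of level $i$* is a class of tuples with the same values on $K_i$. The blocks form a tree whose root is $D$ and whose leaves have level $d$. Let $p$ be a block of level $i-1$. Each key of layer $i$ partitions the children of $p$ by their values on that key. We call the parts *groups*, counted separately for each key. Every child lies in at least one and at most $k$ groups. Let $\Gamma_p$ be the graph that joins two children when they share a group.

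**Lemma 2.** Every leaf has exactly one repair. Every other block $p$ satisfies
$$\mathcal I_{\mathsf{MC}}(p)=\sum_{M}\ \prod_{b\in M}\mathcal I_{\mathsf{MC}}(b),\tag{1}$$
where $M$ ranges over the maximal independent sets of $\Gamma_p$.

The proof is in Appendix A.2. If $k=1$, the groups are disjoint and (1) factors as $\prod_g\sum_{b\in g}\mathcal I_{\mathsf{MC}}(b)$. This is the counting algorithm of [3].

For $k\ge2$, we relax the choice of $M$. Give each child $b$ a weight $x_b\ge0$, and write $x_g=\sum_{b\in g}x_b$ for a group $g$. Call $x$ *feasible* if $x_g\le1$ for all groups. Define
$$\operatorname{Ent}(x)=\sum_g\sum_{b\in g}x_b\log\frac{x_g}{x_b},\qquad 
\Phi(p)=\max_{x\text{ feasible}}\Big(\operatorname{Ent}(x)+\sum_b x_b\,\Phi(b)\Big).\tag{2}$$
Terms with $x_b=0$ are zero, and $\Phi=0$ on leaves and on the empty database. Each group contributes its total weight times the entropy of the choice inside it. In particular, a child that has no conflicts contributes nothing to $\operatorname{Ent}$.

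**Example 2.** Let $\Sigma=\{A\to B,\,B\to A\}$ and $D=[q]\times[q]$. The repairs are the permutations of $[q]$, so $H(D)=\log q!$. There are $2q$ groups of $q$ children each. The uniform weights $1/q$ are optimal and give $\Phi(D)=2q\log q$.

> **Algorithm 1: DP estimation of $H$ for layered FDs**
>
> **Input:** database $D$, layered set $\Sigma$, privacy budget $\varepsilon$
>
> 1. Build the tree of blocks and their groups.
> 2. If $k=1$, evaluate (1) and **return** $H(D)+\mathrm{Lap}(1/\varepsilon)$.
> 3. Solve (2) bottom-up to obtain $\tilde\Phi$ with $|\tilde\Phi-\Phi(D)|\le1/2$.
> 4. **Return** $4d\,\big(\tilde\Phi+\mathrm{Lap}((k+1)/\varepsilon)\big)$.

Each term of $\operatorname{Ent}$ is a negated relative entropy, so (2) maximizes a concave function over an explicit polytope. The ellipsoid method [9] solves it deterministically within $1/(2dn)$ in polynomial time. There are at most $dn$ non-leaf blocks, and their errors at most add up because $x_b\le1$. Hence line 3 takes polynomial time.

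**Privacy analysis.**

**Theorem 2.** Algorithm 1 is $\varepsilon$-DP.

*Proof.* For $k=1$, apply Proposition 1. For $k\ge2$, Lemma 3 below shows that $\tilde\Phi$ has sensitivity at most $k+1$. ∎

**Lemma 3.** Adding a tuple increases $\Phi$ by an amount in $[0,k]$.

*Proof.* A block with one tuple has $\Phi=0$, which settles the case $D=\emptyset$. Otherwise, we prove the claim from the leaves upward for each existing block $p$ that receives the new tuple. It is trivial for leaves.

If the tuple joins an existing child $a$ of $p$, then only the term $x_a\Phi(a)$ of (2) changes. By induction, it increases by an amount in $[0,k]$.

Otherwise, the tuple forms a new child $a$ with $\Phi(a)=0$. Setting $x_a=0$ recovers the old program, so the optimum does not decrease. For any feasible $x$, setting $x_a=0$ lowers the contribution of a group $g\ni a$ by $x_g\,h(x_a/x_g)\le1$, where $h$ is the binary entropy function. At most $k$ groups contain $a$. ∎

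**Utility analysis.**

**Theorem 3.** Algorithm 1 is $(1,\ln(1/\beta)/\varepsilon,\beta)$-accurate if $k=1$. If $k\ge2$, it is $(\rho,s,\beta)$-accurate with
$$\rho=48\,d\,k^{d+2},\qquad s=2d+\frac{4d(k+1)\ln(1/\beta)}{\varepsilon}.$$

The main step is the following comparison at a single block.

**Lemma 4.** Let $k\ge2$. For a non-leaf block $p$, let $\mu=\log\operatorname{mis}(\Gamma_p)$, and let $\operatorname{Ent}^*$ be the maximum of $\operatorname{Ent}$ over feasible weights. Then $\mu/4\le\operatorname{Ent}^*\le6k^3\mu$.

Both inequalities come from describing an independent set by its difference from one fixed maximal independent set. Appendix A.2 proves Lemma 4 and Theorem 3. Together with Theorem 2, they give Theorem 1(1).

### 4.2 Improving the Ratio

Algorithm 1 can also serve as a coarse first stage that makes any better approximation private.

**Theorem 4.** Let $\Sigma$ be layered, and suppose that a deterministic polynomial-time algorithm always returns a value in $[H,\rho H]$. For all fixed $\varepsilon,\eta>0$ and $\beta\in(0,1)$, some polynomial-time $\varepsilon$-DP mechanism is $(\rho+\eta,O(1),\beta)$-accurate. The additive constant and the exponent of the running time depend on the fixed parameters.

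The proof is in Appendix A.3.

## 5 Lower Bounds

### 5.1 FD Sets That Are Not Layered

We first show that the street–city–zip schema $\Sigma_0$ is the only obstruction.

**Lemma 5.** If $\Sigma$ is not layered, then every database over $\Sigma_0$ can be mapped in polynomial time to a database over $\Sigma$ with the same conflict graph.

*Proof.* Take incomparable pseudo-closed sets $P,Q$ with $P^+\ne Q^+$. The inclusions $Q\subseteq P^+$ and $P\subseteq Q^+$ cannot both hold, so we may assume $Q\not\subseteq P^+$. By Lemma 1(2), both $P\cap Q$ and $P^+\cap Q$ are closed. Map $(a,b,c)$ to the following tuple.

| $P\cap Q$ | $P\setminus Q$ | $(P^+\cap Q)\setminus P$ | $P^+\setminus(P\cup Q)$ | $Q\setminus P^+$ | other attributes |
|---|---|---|---|---|---|
| constant | $c$ | $b$ | $(b,c)$ | $(a,b)$ | $(a,b,c)$ |

The agree sets of distinct triples are transformed as follows.

| Original agree set | $\emptyset$ or $A$ | $B$ | $BC$ | $C$ or $AC$ | $AB$ |
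|---|---|---|---|---|---|
| New agree set | $P\cap Q$ | $P^+\cap Q$ | $P^+$ | $P$ | $Q$ |

In both rows, the first three cases are closed and the last two are not. Equal triples have equal images. ∎

**Theorem 5.** For every integer $m>12$ there is $c_m>0$ such that it is NP-hard to distinguish $n$-tuple databases over $\Sigma_0$ with $H\ge m\,c_m n$ from those with $H\le12\,c_m n$.

Theorem 1(2) follows. Given $\rho$, choose $m>12\rho$ and apply Lemma 5. A $(\rho,o(n))$-accurate algorithm then separates the two cases for all large $n$.

*Proof sketch for Theorem 5.* A repair assigns each zip code to a city. Each street of that city then contributes the logarithm of the number of zip codes still available to it. We let the zip codes of a city encode lists of labels for a Label Cover instance. Streets are hash buckets for these labels, at $m$ resolutions with $2,4,\dots,2^m$ buckets. A satisfying labeling creates a collision at every resolution. In contrast, $q$ unrelated labels earn only $O(q)$ in total, because coarse buckets are saturated and fine buckets rarely receive two labels. The full proof is in Appendix A.4.

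### 5.2 Quantitative Bounds

Within the layered class, the exponential dependence on $d$ in Theorem 3 is necessary.

**Proposition 3.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $c>0$ such that, for all large $k$ and all $d\ge2$, some layered set with $d$ layers of $k$ keys has the following property. No randomized polynomial-time algorithm is $(\rho,n^{1-\eta})$-accurate for constants $\rho<(ck/\ln k)^{d-1}$ and $\eta\in(0,1)$.

Outside the layered class, one further condition gives an almost polynomial lower bound. It holds for $\{A\to B,B\to C\}$, for $\{A\to C,B\to C\}$, and for $\{A\to B,C\to D\}$.

**Proposition 4.** Suppose that $\Sigma$ has incomparable pseudo-closed sets $P,Q$ with $Q\not\subseteq P^+$ and $P^+\not\subseteq P\cup Q$. Unless NP has randomized quasi-polynomial-time algorithms, no randomized polynomial-time algorithm is $(2^{(\log n)^{1-\eta}},n^{1-\eta})$-accurate for any constant $\eta\in(0,1)$.

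Both proofs are in Appendix A.5.

## 6 Related Work

*Differential privacy.* The closest work is [1], which introduced private inconsistency measurement and gave no mechanism for $\mathcal I_{\mathsf{MC}}$. Linder et al. [10] privatize black-box functions by evaluating them on large subsets of the input. The second stage of Theorem 4 follows their idea that a bounded range limits the depth of this search. Algorithm 1 supplies a range tight enough to make the depth constant.

*Data repair.* Livshits, Kimelfeld, and Wijsen [3] classified FD sets for exact counting of repairs. Calautti et al. [4] exhibited an FD set with no fully polynomial randomized approximation scheme, under a standard complexity assumption. These statements concern exact values of $H$ and additive errors in $H$, and do not separate constant ratios from unbounded ones. Our tree extends the block tree for chains described in [4]. The dichotomy for minimum repairs [11] uses matchings between two equivalent left-hand sides and has $\Sigma_0$ among its hard cases, but ratio 2 is achievable for that problem for every FD set. Lemma 5 is a fact-wise reduction in the sense of [12].

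*Approximation techniques.* The link between FDs and conditional entropy is classical [13], and entropy programs have been used to approximate the logarithm of the number of bases of a matroid [14]. Our use of geometrically spaced resolutions is inspired by the hardness of Unique Coverage [15]. Giving many agents disjoint copies of one solution is a device from the hardness of welfare maximization [16].

## 7 Future Work

We have not determined the best constant for a given layered set, or the growth of the best ratio for non-layered sets outside Proposition 4. Proposition 1 holds for denial constraints with order comparisons, but our classification covers only FDs. Our analysis is also worst-case, and we have not evaluated Algorithm 1 on real data.

## 8 Conclusions

On a logarithmic scale, the number of repairs has sensitivity at most 1, so the obstacle to releasing it is computational. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, an efficient private estimate with a constant ratio exists exactly for the layered FD sets. Every other FD set inherits the hardness of the street–city–zip schema.

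## A Theorems and Proofs

### A.1 Proofs for Lemma 1 and Proposition 2

*Proof of Lemma 1.* (1) A closed set clearly satisfies the condition. A non-closed set $X$ that satisfied it would be pseudo-closed, and the condition with $P=X$ would give $X^+\subseteq X$, a contradiction.

(2) Let $R\subseteq P\cap Y$ be pseudo-closed. Since $R\subsetneq P$, we have $R^+\subseteq P$. We also have $R^+\subseteq Y$, because $Y$ is closed or is a pseudo-closed proper superset of $R$. Now apply (1).

(3) Suppose that $P,Q$ are incomparable pseudo-closed sets. Neither is closed, so $\Sigma$ has FDs $X\to Y$ and $X'\to Y'$ with $X\subseteq P$, $Y\not\subseteq P$, $X'\subseteq Q$, and $Y'\not\subseteq Q$. By symmetry, assume $X\subseteq X'$. Then $X$ lies in the closed set $P\cap Q$, so $Y\subseteq P$, a contradiction. ∎

*Proof of Proposition 2.* Let $P\neq\emptyset$ be pseudo-closed. The empty set is closed or pseudo-closed, so $\emptyset^+\subseteq P$. Put $j=\lfloor\varepsilon^{-1}\ln\frac1{2\beta}\rfloor$. For $i\in[j]$ and $a\in\{0,1\}$, let $t_{i,a}$ be constant on $\emptyset^+$, equal to $i$ on $P\setminus\emptyset^+$, and equal to $(i,a)$ elsewhere. The only conflicts are the pairs $\{t_{i,0},t_{i,1}\}$.

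The database $D_0$ of all tuples $t_{i,0}$ has $H=0$. Adding the other $j$ tuples gives a database $D_1$ with $H=j$. If $s<j/2$, the output exceeds $j/2$ with probability at least $1-\beta$ on $D_1$ and at most $\beta$ on $D_0$. Applying the privacy inequality $j$ times gives $1-\beta\le \mathrm e^{\varepsilon j}\beta\le1/2$, a contradiction. ∎

### A.2 Utility Analysis for Algorithm 1

*Proof of Lemma 2.* Every key $P$ of layer $j$ contains $K_{j-1}$. Indeed, for $j\geq 2$, a key $Q$ of layer $j-1$ has a strictly smaller closure. Since $\Sigma$ is layered, $Q\subsetneq P$, and so $K_{j-1}=Q^+\subseteq P$.

Let $X$ be the agree set of two tuples. If $K_d\subseteq X$, then $X$ is closed by Lemma 1(1), so leaves are consistent. Otherwise, let $i$ be least with $K_i\not\subseteq X$. Keys of earlier layers have their closures inside $X$. Keys of later layers contain $K_i$ and so are not inside $X$. By Lemma 1(1), the tuples conflict exactly when they agree on a key of layer $i$.

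Thus tuples in different children of $p$ conflict exactly when those children are adjacent in $\Gamma_p$. A subset of $p$ is therefore a repair exactly when it meets a maximal independent set of children and restricts to a repair of each of them. ∎

*Proof of Lemma 4.* Fix a maximal independent set $M_0$ of $\Gamma=\Gamma_p$, and let $R$ be the set of the remaining children.

*Lower bound.* A maximal independent set $M$ is determined by $M\cap R$, because $M\cap M_0$ consists of the members of $M_0$ with no neighbor in $M\cap R$. Choose $M$ uniformly at random, and let $y_b=\Pr[b\in M]$. Subadditivity of entropy gives
$$\mu\le\sum_{b\in R}h(y_b)\le\sum_{b\in R}y_b\log\frac{\mathrm e}{y_b}.$$
The vector $x=(y+\mathbf 1_{M_0})/2$ is feasible. Every $b\in R$ shares a group $g$ with a member of $M_0$, and this group has $x_g\ge(1+y_b)/2$. Since $(1+y_b)^2\ge4y_b$,
$$x_b\log\frac{x_g}{x_b}\ \ge\ \frac{y_b}2\log\frac{1+y_b}{y_b}\ \ge\ \frac{y_b}4\log\frac4{y_b}.$$
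All other terms of $\operatorname{Ent}(x)$ are nonnegative, so $\operatorname{Ent}(x)\ge\mu/4$.

*Upper bound.* Let $x$ be feasible, and put $S=\sum_{b\in R}x_b\log(\mathrm e/x_b)$. A group $g$ contains at most one $a\in M_0$, and its term satisfies $x_a\log(x_g/x_a)\le(x_g-x_a)\log \mathrm e$. The term of every other $b\in g$ is at most $x_b\log(1/x_b)$. Summing over groups gives
$$\operatorname{Ent}(x)\le kS.\tag{3}$$

Let $N$ be the number of independent subsets of $R$. Mark each $b\in R$ independently with probability $q_b=x_b/(2k)$, and let $I$ be the set of marked children with no marked neighbor. The neighbors of $b$ have total weight at most $k$, so $\Pr[b\in I]\ge q_b/2$. Moreover, $\Pr[I=J]\le\prod_{b\in J}q_b$ for every set $J$. The entropy of $I$ is therefore at least $\sum_b\Pr[b\in I]\log(1/q_b)$. It is also at most $\log N$. Since $2k\ge \mathrm e$,
$$\log N\ge S/(4k).\tag{4}$$

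Next, let $J$ be a largest independent subset of $R$. Choose a minimal $T\subseteq M_0$ such that every member of $J$ has a neighbor in $T$. A child has at most $k$ neighbors in $J$, so $|T|\ge|J|/k$. By minimality, each member of $T$ has a neighbor in $J$ that is adjacent to no other member of $T$. These pairs form an induced matching, which has $2^{|T|}$ maximal independent sets. Proposition 1 gives $|T|\le\mu$, and hence $|J|\le k\mu$.

Every independent subset of $R$ lies in a maximal one. By Proposition 1 again,
$$N\le\operatorname{mis}(\Gamma[R])\cdot2^{|J|}\le2^{(k+1)\mu}.\tag{5}$$
Combining (3)–(5) gives $\operatorname{Ent}(x)\le4k^2(k+1)\mu\le6k^3\mu$. ∎

*Proof of Theorem 3.* The case $k=1$ is the Laplace tail bound. Let $k\ge2$, and define $C_0=0$ and $C_j=6k^3+kC_{j-1}$. We show by induction on $j$ that every block $p$ of level $d-j$ satisfies
$$H(p)\le4j\,\Phi(p)\qquad\text{and}\qquad\Phi(p)\le C_j\,H(p).$$
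For $j=0$, both quantities vanish. For $j\ge1$, let $W$ be the maximum of $\sum_{b\in I}H(b)$ over independent sets $I$ of $\Gamma_p$. Equation (1) gives
$$\max(\mu,W)\le H(p)\le\mu+W.\tag{6}$$

By Lemma 4, $\mu\le4\Phi(p)$. Indicators of independent sets are feasible, so induction gives $W\le4(j-1)\Phi(p)$. This proves the first inequality.

For the second, build an independent set greedily in order of decreasing $H(b)$. Every child equals, or is adjacent to, a chosen child of at least the same value. Under a feasible $x$, a chosen child and its neighbors have total weight at most $k$. Hence $\sum_bx_bH(b)\le kW$. Lemma 4, induction, and (6) now give
$$\Phi(p)\le6k^3\mu+C_{j-1}kW\le C_jH(p).$$

Since $C_d\le12k^{d+2}$, we obtain $H(D)\le4d\,\Phi(D)\le48dk^{d+2}H(D)$. The error of $\tilde\Phi$ and the Laplace tail bound give the stated $s$. ∎

### A.3 Proof for Theorem 4

Run Algorithm 1 with budget $\varepsilon/2$, and let $y$ be its output. It is $(\rho_0,s_0,\beta/2)$-accurate for constants $\rho_0,s_0$. Put $U=\max(1,\lceil y+s_0\rceil)$. With probability at least $1-\beta/2$,
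$$H(D)\le U\le\rho_0H(D)+2s_0+1.\tag{7}$$
Let $f$ be the output of the given algorithm, capped at $U$. Put $r=\lceil4\rho_0\ln(2/\beta)/(\varepsilon\eta)\rceil$ and $\lambda=U/r$, and define
$$f_1(D)=\max_{Z\subseteq D}\big(f(Z)-\lambda|D\setminus Z|\big),\qquad f_2(D)=\min_{Z\subseteq D}\big(f_1(Z)+\lambda|D\setminus Z|\big).$$
All three functions take values in $[0,U]$. Only subsets with $|D\setminus Z|\le r$ matter, so $f_2$ is computable with $n^{O(r)}$ calls to $f$.

For fixed $U$, the function $f_2$ has sensitivity at most $\lambda$. Reusing an optimal subset shows that $f_1(D+t)\ge f_1(D)-\lambda$ and $f_2(D+t)\le f_2(D)+\lambda$ for every new tuple $t$. Now let $Z$ attain $f_2(D+t)$. If $t\notin Z$, then $f_2(D)\le f_2(D+t)$. If $t\in Z$, then using $Z-t$ and the inequality for $f_1$ gives $f_2(D)\le f_2(D+t)+\lambda$.

Release $f_2(D)+\tau+\mathrm{Lap}(2\lambda/\varepsilon)$, where $\tau=(2\lambda/\varepsilon)\ln(2/\beta)$. This is $\varepsilon$-DP by composition. Under (7), Proposition 1 gives $H(D)-r\le f_2(D)\le f_1(D)\le\rho H(D)$. The noise lies in $[-\tau,\tau]$ with probability $1-\beta/2$, and $2\tau\le\eta U/\rho_0\le\eta H(D)+O(1)$. ∎

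### A.4 Proof for Theorem 5

A *Label Cover* instance consists of a graph $(V,E)$ and a map $\pi_{e,v}:\mathbb Z_L\to[L']$ for each edge $e$ and endpoint $v$. A labeling $\lambda:V\to\mathbb Z_L$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(\lambda(u))=\pi_{e,v}(\lambda(v))$. We use the following theorem.

**Smooth Label Cover** ([17], as stated in [18, Theorem 2.1]). *For every $\gamma>0$ there are constants $L,L'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a $\gamma$ fraction. This holds for regular connected graphs such that, for every vertex $v$ and labels $\ell\ne\ell'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(\ell)=\pi_{e,v}(\ell')$.*

**Construction.** Take $\gamma=1/(2m4^m)$. Let $\mathcal F$ be the constant-size set of all maps $\varphi:[L']\to\{0,1\}^m$, and let $\varphi_j$ denote the first $j$ bits of $\varphi$. For all
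$$r\in[L],\quad b\in\mathbb Z_L,\quad e\in E,\quad\varphi\in\mathcal F,\quad j\in[m],\quad v\in e,\quad\ell\in\mathbb Z_L,$$
the database $D$ contains the tuple
$$A=\big(r,e,\varphi,j,\varphi_j(\pi_{e,v}(\ell))\big),\qquad B=b,\qquad C=(v,\ell+b).$$
These tuples are distinct. With $T=L^2|E||\mathcal F|$, their number is $n=2mLT$. We put $c_m=1/(2mL)$, so that $T=c_mn$.

**From repairs to assignments.** For an assignment $\sigma:V\times\mathbb Z_L\to\mathbb Z_L$ of zip codes to cities, let $D_\sigma$ consist of the tuples with $B=\sigma(C)$. Every repair of $D$ satisfies $C\to B$, so it lies in some $D_\sigma$ and is a repair of it. The logarithm of the number of assignments is $|V|L\log L\le2|E|L^2\le T$. Together with monotonicity, this gives
$$\max_\sigma H(D_\sigma)\le H(D)\le\max_\sigma H(D_\sigma)+T.\tag{8}$$

Fix $\sigma$, and define the lists $S_v^b=\{\ell:\sigma(v,\ell+b)=b\}$. Each zip code is assigned to one city, so
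$$\sum_b|S_v^b|=L\quad\text{for every }v.\tag{9}$$
For given $b$ and $e$, call $(v,\ell)$ an *entry* if $v\in e$ and $\ell\in S_v^b$. Its *projection* is $\pi_{e,v}(\ell)$. Given also $\varphi$, let $N_{j,y}$ be the number of entries whose projection is mapped to $y$ by $\varphi_j$.

The conflict graph of $D_\sigma$ is a disjoint union of cliques, one for each value of $(A,B)$. Writing $\log^+N=\log\max(1,N)$ and taking uniform expectations, we obtain
$$H(D_\sigma)=T\cdot\mathbb E_{b,e}F(b,e),\qquad F(b,e)=\mathbb E_\varphi\sum_{j=1}^m\ \sum_{y\in\{0,1\}^j}\log^+N_{j,y}.\tag{10}$$

**Completeness.** Suppose that $\lambda$ satisfies all edges, and set $\sigma(v,z)=z-\lambda(v)$. Then $S_v^b=\{\lambda(v)\}$ for every $b$. Each pair $(b,e)$ has two entries, and their projections are equal. Hence $F(b,e)=m$ and $H(D)\ge mT$.

**Soundness.** Suppose that every labeling satisfies less than a $\gamma$ fraction of the edges, and fix any $\sigma$. Let $q=q(b,e)$ be the number of entries. By (9), $\mathbb E_{b,e}\,q=2$. Call a list *short* if it has fewer than $2^m$ labels. Let $\kappa(b,e)$ count the unordered pairs of distinct entries that come from short lists and have equal projections. We claim that
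$$F(b,e)\le5q+m\,\kappa(b,e).\tag{11}$$
This is trivial for $q=0$, so assume $q\ge1$.

First consider the indices $j$ with $2^j\le q$. Since $\log^+N\le1.1\sqrt N$, the Cauchy–Schwarz inequality gives $\sum_y\log^+N_{j,y}\le1.1\sqrt{2^jq}$. The sum over these $j$ is at most $1.1q/(1-2^{-1/2})\le4q$.

Next consider the indices $j$ with $2^j>q$. If there are any, both lists are short. We have $\log^+N\le\binom N2$, and two entries with different projections collide under $\varphi_j$ with probability $2^{-j}$. The expected contribution of $j$ is thus at most $\kappa+\binom q22^{-j}$. These values $2^{-j}$ sum to less than $2/q$, so the total is at most $m\kappa+q$. This proves (11).

Now fix $b$ and average $\kappa$ over $e$. By regularity and smoothness, pairs from the same endpoint contribute at most $2\binom{2^m}{2}\gamma\le4^m\gamma$.

For pairs from different endpoints, label each vertex that has a nonempty short list by an independent uniform member of that list. Label the other vertices arbitrarily. An edge with $t$ such pairs is satisfied with probability at least $t/4^m$. Since no labeling satisfies a $\gamma$ fraction of the edges, the average of $t$ is at most $4^m\gamma$.

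Hence $m\,\mathbb E\kappa\le2m4^m\gamma=1$, and (11) gives $\mathbb E F\le11$. By (8) and (10), $H(D)\le12T$. ∎

### A.5 Proofs for Propositions 3 and 4

*Proof of Proposition 3.* Hazan, Safra, and Schwartz [19] proved that, for some $c>0$ and all large $k$, it is NP-hard to approximate the maximum matching size $\nu$ of a $k$-partite $k$-uniform hypergraph $\mathcal E$ within $ck/\ln k$.

Take attributes $A_{i,j}$ for $i\in[d]$ and $j\in[k]$. Let $K_i$ consist of those with first index at most $i$, and take the FDs $K_{i-1}\cup\{A_{i,j}\}\to K_i$. Every non-closed set contains some left-hand side without containing its closure. It follows by induction on set size that the left-hand sides are exactly the pseudo-closed sets. Thus this FD set has $d$ layers of $k$ keys.

For $e_1,\dots,e_{d-1}\in\mathcal E$, $r\in[w]$, and $a\in\{0,1\}$, create one tuple. For $i<d$, its attributes $A_{i,1},\dots,A_{i,k}$ hold the vertices of $e_i$. Its last $k$ values are $r,(r,a),\dots,(r,a)$.

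Every block of level $d-1$ consists of $w$ disjoint conflicting pairs, so it has $H=w$. For every block $p$ closer to the root, $\Gamma_p$ is the intersection graph of $\mathcal E$, which has independence number $\nu$ and satisfies $\mu\le|\mathcal E|$. Applying (6) repeatedly gives
$$w\,\nu^{d-1}\le H(D)\le(w+d|\mathcal E|)\,\nu^{d-1}.$$
We have $n=2w|\mathcal E|^{d-1}$. If $w$ is a sufficiently large polynomial in $|\mathcal E|$, then both $n^{1-\eta}$ and $d|\mathcal E|$ are $o(w)$. A $(\rho,n^{1-\eta})$-accurate algorithm would then approximate $\nu$ within $(\rho+o(1))^{1/(d-1)}<ck/\ln k$. ∎

*Proof of Proposition 4.* The PCP theorem and parallel repetition [20] give the following for every $\delta\in(0,1)$. Under quasi-polynomial-time reductions, it is NP-hard to approximate the maximum number $\mathrm{OPT}\ge1$ of satisfied edges within $2^{(\log N)^{1-\delta}}$, for Label Cover instances of size $N$. We take $N$ to bound $|V|L$ and $|E|L^2$.

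Consider every $g=(r,e,\ell_u,\ell_v)$ such that $r\in[w]$ and the labels $\ell_u,\ell_v$ satisfy $e=\{u,v\}$. For each endpoint $z\in\{u,v\}$, create the following tuple.

| $P^+\cap Q$ | $P\setminus Q$ | $P^+\setminus(P\cup Q)$ | $Q\setminus P^+$ | other attributes |
|---|---|---|---|---|
| constant | $z$ | $(z,\ell_z)$ | $g$ | $(g,z)$ |

The two tuples with the same $g$ have agree set $Q$, so they conflict. For tuples with different $g$, there are three cases:

- Different vertices give the agree set $P^+\cap Q$, which is closed by Lemma 1(2).
- The same vertex with the same label gives $P^+$, which is closed.
- The same vertex with different labels gives $P\cup(P^+\cap Q)$. This set contains $P$ but not $P^+$, so the tuples conflict.

Every repair therefore lies in the subdatabase $D_\lambda$ of tuples that agree with some labeling $\lambda$. The conflict graph of $D_\lambda$ consists of isolated vertices and $w$ disjoint edges for each edge satisfied by $\lambda$. As in (8),
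$$w\cdot\mathrm{OPT}\le H(D)\le w\cdot\mathrm{OPT}+|V|\log L.$$
Take $w=N^{\lceil2/\eta\rceil}$. Then $n\le2wN$, and both $n^{1-\eta}$ and $|V|\log L$ are $o(w)$. The supposed algorithm would approximate $\mathrm{OPT}$ within $O(2^{(\log n)^{1-\eta}})$, which is less than $2^{(\log N)^{1-\eta/2}}$ for large $N$. ∎
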